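\documentclass[3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathscr C}
\newcommand{\Net}{\mathscr N}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\Pna}{P_{na}(\Omega)}

\begin{document}
\begin{frontmatter}

\title{PAC learnability under non-atomic measures: criteria without Martin's Axiom or separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Answering a problem of Vidyasagar, Pestov showed that finiteness of the VC dimension modulo countable sets characterizes PAC learnability under non-atomic measures if Martin's Axiom holds. For universally separable classes, it also characterizes consistent learnability and the uniform Glivenko--Cantelli property. We give criteria which need neither hypothesis. For every class of Borel sets, and within ZFC, we characterize learnability by a measurable (possibly improper) rule, consistent learnability, and the uniform Glivenko--Cantelli property under non-atomic measures, the last with the exact order of convergence. Three different parameters are needed. For universally separable classes they all equal Pestov's. We also show that Martin's Axiom cannot be removed from his theorem even for the class of graphs of polynomials, and that his conjecture on cores of finite VC dimension is true under Martin's Axiom but independent of ZFC.
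\end{abstract}

\end{frontmatter}

\section{Introduction}

In distribution-free learning of a suitably measurable concept class $\C$, one number settles three questions. The existence of a PAC learning rule, the success of every consistent rule, and the uniform Glivenko--Cantelli property are each equivalent to $\VC(\C)<\infty$ \cite{VC,BEHW}. Vidyasagar \cite[Problem 12.8]{V} asked for a criterion of learnability under the family $\Pna$ of non-atomic probability measures on the domain $\Omega$.

Throughout, $\Omega$ is an uncountable standard Borel space and $\C$ is an arbitrary non-empty family of Borel subsets of $\Omega$. Sets are identified with their indicator functions, and for $x\in\Omega^n$ we write $C(x)=(C(x_1),\ldots,C(x_n))$. A {\em box} is a product $A_1\times\cdots\times A_n$ of uncountable Borel sets. It has {\em type} $y\in\{0,1\}^n$ if some $C\in\C$ satisfies $C(x)=y$ at all points $x$ of the box. Pestov's {\em VC dimension modulo countable sets} is
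\[d=\VC(\C\bmod\omega_1)=\sup\{n\colon\text{some box in $\Omega^n$ has all $2^n$ types}\}.\]
His main result \cite[Theorem 1.1]{P} has two halves.
\begin{itemize}
\item Under Martin's Axiom (MA), $\C$ is PAC learnable under $\Pna$ if and only if $d<\infty$.
\item If $\C$ is universally separable, then $d<\infty$ is also equivalent to consistent learnability under $\Pna$, to the uniform Glivenko--Cantelli property under $\Pna$, and to finiteness of the VC dimension off a countable set.
\end{itemize}

Our aim is to dispense with both hypotheses. This cannot be done with the parameter $d$. Consider the graphs of all real polynomials. Two of them meet in a finite set, so $d=1$, and under MA some rule identifies a polynomial of arbitrary degree, with high probability, from a fixed number of random points of its graph. We will see that no measurable rule learns this class, and that in some models of set theory it is not learnable in the sense of \cite{P} either.

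We therefore introduce three parameters. A {\em colouring of order $n$} is a universally measurable map $w\colon\Omega^n\to\{0,1\}^n$. It is {\em matched} if, for some $y$, it takes the constant value $y$ on a box of type $y$. Put
\[b=\sup\{n\colon\text{every colouring of order $n$ is matched}\}.\]
Next, let $T_y=\{x\in\Omega^n\colon C(x)=y\text{ for some }C\in\C\}$. For a Borel set $D\subseteq\Omega$, let $p(D)$ be the supremum of those $n$ for which there are $\mu\in\Pna$ and a Borel set $E\subseteq D^n$ with $\mu^n(E)>0$ such that each Borel subset of $E$ of positive measure meets every $T_y$. Put
\[p=p(\Omega),\qquad q=\sup_{C,C'\in\C}p(C\sd C').\]
We agree that $\sup\emptyset=0$. If the sets $T_y$ are universally measurable, as they are for image admissible Souslin classes, then $p(D)$ is simply the supremum of those $n$ for which some box in $D^n$ consists of tuples shattered by $\C$ (Remark \ref{r:boxes}).

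Finally, let $\mu_x$ be the empirical measure of a random $n$-sample $x$, let $\E^*$ denote outer expectation, and set
\[R_n=\sup_{\mu\in\Pna}\E^*\sup_{C\in\C}|\mu_x(C)-\mu(C)|.\]

\begin{theorem}\label{th:main}
The following hold in ZFC for every class $\C$ of Borel sets, with absolute implied constants.
\begin{enumerate}
\item $\C$ is PAC learnable under $\Pna$ by a measurable rule if and only if $b<\infty$. In this case
\[O\left(\frac{b+\log(2/\delta)}{\e}\right)\]
examples suffice, and $\C$ is also agnostically learnable under non-atomic marginals.
\item $\C$ is consistently PAC learnable under $\Pna$ if and only if $q<\infty$. In this case every consistent rule has sample complexity
\[O\left(\frac{q+d\log(2/\e)+\log(2/\delta)}{\e}\right).\]
\item $\C$ is uniform Glivenko--Cantelli under $\Pna$ if and only if $p<\infty$. If $d\geq2$, then for all $n$
\[R_n\asymp\min\left\{1,\ \sqrt{\frac dn}+\frac pn\right\}.\]
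\item One has $d\leq b$ and $d\leq q\leq p$. If $\C$ is universally separable, then $d=b=q=p$.
\end{enumerate}
\end{theorem}

In part (1), unlike in \cite{P}, the hypothesis returned by the rule need not belong to $\C$. Part (3) answers the question, raised in \cite[Section 10]{P}, of describing the uniform Glivenko--Cantelli classes under non-atomic measures. By part (4), our criteria reduce to Pestov's in the universally separable case.

Under MA, more can be said about both $d$ and $b$. A {\em core} of $\C$ is a class $\mathscr H$ such that each $C\in\C$ differs from a member of $\mathscr H$ by a set which is null for all non-atomic measures. It was conjectured in \cite[Section 10]{P} that learnability amounts to having a core of finite VC dimension. Call a Borel probability measure on $\Omega^n$ {\em shattered} if every Borel set of positive measure contains a box of each type. Here the box may depend on the type.

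\begin{theorem}\label{th:ma}
Assume Martin's Axiom.
\begin{enumerate}
\item The least VC dimension of a core of $\C$ equals $d$. Hence $\C$ is PAC learnable under $\Pna$ in the sense of \cite{P} if and only if it has a core of finite VC dimension.
\item The parameter $b$ is the supremum of those $n$ for which $\Omega^n$ carries a shattered measure.
\end{enumerate}
\end{theorem}

Pestov also asked whether MA is needed for image admissible Souslin classes. It is, and none of our distinctions disappears for such classes.

\begin{theorem}\label{th:souslin}
For image admissible Souslin classes and non-atomic measures, each of the following conditions implies the next, and no two are equivalent:
\begin{enumerate}
\item the VC dimension is finite off a countable set;
\item the class is uniform Glivenko--Cantelli;
\item the class is consistently learnable;
\item the class is learnable by a measurable rule;
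\item $d<\infty$.
\end{enumerate}
It is relatively consistent with ZFC that one such class has $d=1$ and is not learnable in the sense of \cite{P}, while another is consistently learnable and has no core of finite VC dimension.
\end{theorem}

The main technical step is Lemma \ref{l:key}. It shows that on a typical sample every concept differs from its neighbour in a fine $L^1$-net at no more than $p+d$ points, however large the sample is. This separates the roles of $d$ and $p$. Applied inside symmetric differences, it gives the criterion for consistent learning.

Several ideas come from earlier work. The parameter $b$ is modelled on the effective VC dimension of computable learning, due to Sterkenburg \cite{St} and Delle Rose, Kozachinskiy, Rojas and Steifer \cite{DKRS}. Its use in learning rests on one-inclusion graphs \cite{HLW} and on their aggregation by Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. The parameter $p$ is inspired by Talagrand's criterion for a single measure \cite{T}. Recently Campos, Fernandes and Rodrigues \cite{CFR} answered another question of \cite{P} by constructing in ZFC a class of Borel sets of VC dimension one which is not consistently learnable. Their example has $q=p=\infty$, which is why the general definition of $p$ cannot be phrased in terms of shattered tuples alone.

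After fixing the setting, we examine the graphs of polynomials. The next three sections prove sufficiency and necessity of our criteria. We then turn to Martin's Axiom and to the regular classes, and assemble the proofs of the three theorems.

\section{The setting}

We write $[n]=\{1,\ldots,n\}$, and $K$ stands for absolute constants. Measures are identified with their completions.

A {\em proper rule} maps labelled samples to $\C$. It is {\em consistent} if its output agrees with the sample whenever some concept does. A {\em measurable rule} is a sequence of universally measurable maps $(\Omega\times\{0,1\})^n\times\Omega\to\{0,1\}$, whose hypothesis is obtained by fixing the sample. A rule is {\em PAC} if for all $\e,\delta\in(0,1)$ and all large $n$, uniformly in $C\in\C$ and $\mu\in\Pna$, its output $H$ on $n$ independent examples labelled by $C$ has error $\mu(H\sd C)>\e$ with outer probability at most $\delta$. Learnability {\em in the sense of} \cite{P} means that there is a proper PAC rule whose error is a $\mu^n$-measurable function of the sample for each $C$ and $\mu$. In {\em agnostic} learning the examples follow any law on $\Omega\times\{0,1\}$ with non-atomic first marginal, and the misclassification probability must be at most $\e$ above its infimum over $\C$.

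The class is {\em uniform Glivenko--Cantelli} if $R_n\to0$. As in \cite{CFR}, it is {\em consistently learnable} if every consistent proper rule is PAC. Equivalently, for all $\e,\delta$ there is $n$ such that for all $C_0\in\C$ and $\mu\in\Pna$
\begin{equation}\label{eq:cons}
(\mu^n)^*\{x\colon\exists C\in\C,\ C(x)=C_0(x),\ \mu(C\sd C_0)>\e\}\leq\delta.
\end{equation}
Indeed, (\ref{eq:cons}) persists as $n$ grows, and it bounds the failure probability of every consistent rule. If it fails for all $n$, fix an offending pair $(C_0,\mu)$ for each $n$, and let a consistent rule return an offending $C$ whenever one exists.

A class is {\em universally separable} if each of its members is the pointwise limit of a sequence from one countable subclass. It is {\em image admissible Souslin}, or {\em Souslin} for short, if it consists of the sections of a Borel subset of $\Theta\times\Omega$ with $\Theta$ Polish. In both cases the sets $T_y$ are analytic, and the choices in the last paragraph can be made universally measurably. One chooses from the countable subclass in the first case, and uses the Jankov--von Neumann theorem \cite[18.1]{Ke} in the second. For these classes, therefore, a measurable consistent proper rule exists, and consistent learnability has the same meaning as in \cite{P}.

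We use the following classical facts. Let $\mathscr A$ be a finite class of VC dimension at most $r$, and let $\mu$ be a probability measure.
\begin{itemize}
\item[(F1)] $\mathscr A$ has at most $(n+1)^r$ traces on $n$ points (Sauer's lemma). For $0<\eta<1$, an $\eta$-separated subset of $\mathscr A$ in $L^1(\mu)$ has at most $e(r+1)(2e/\eta)^r$ elements \cite{H}.
\item[(F2)] $\E\max_{A\in\mathscr A}|\mu_x(A)-\mu(A)|\leq K\sqrt{(r+1)/n}$ (Dudley's bound, see \cite{DL}).
\item[(F3)] If $n\geq K(r\log(2/\e)+\log(2/\delta))/\e$, then with probability at least $1-\delta$ every $A\in\mathscr A$ with $\mu(A)>\e/2$ has $\mu_x(A)>\e/4$ (Vapnik's relative deviation bound, see \cite{AST}).
\item[(F4)] If $V\subseteq\{0,1\}^n$ has VC dimension at most $r$, then the subgraph of the Hamming cube induced on $V$ has an orientation with all out-degrees at most $r$ \cite{HLW}.
\end{itemize}

By \cite[Theorem 8.3]{P}, a universally separable subclass of $\C$ has VC dimension at most $d$ off some countable set. So if $d<\infty$ and $\mu\in\Pna$, then (F1)--(F3) apply, after discarding a null set, to finite subclasses of $\C$ with $r=d$. In particular, $\C$ contains an $\eta$-net $\Net_\eta$ in $L^1(\mu)$ with
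\begin{equation}\label{eq:net}
|\Net_\eta|\leq e(d+1)(2e/\eta)^d.
\end{equation}

Boxes and measures are linked by a known fact (cf.\ Eggleston \cite{E} and Mycielski \cite{M}). We include a proof.

\begin{lemma}\label{l:box}
A universally measurable set $E\subseteq\Omega^n$ contains a box if and only if $\mu^n(E)>0$ for some $\mu\in\Pna$.
\end{lemma}

\begin{proof}
Each side of a box carries a non-atomic probability measure, and the average of these will serve as $\mu$.

Conversely, by the isomorphism theorem \cite[17.41]{Ke} and regularity, assume that $\mu$ is the coin-tossing measure on $\{0,1\}^{\N}$ and $E$ is compact. We construct cylinders $U_i^s$ of length at least $k$, for $i\in[n]$ and $s\in\{0,1\}^k$. We require that $U_i^{s0}$ and $U_i^{s1}$ be disjoint subsets of $U_i^s$, and that $E$ have relative measure $>1-2^{-n(k+1)}$ in each product $\prod_iU_i^{s_i}$ of level $k$.

The Lebesgue density theorem provides level $0$. Given level $k$, choose points $x_i^{s0},x_i^{s1}\in U_i^s$ independently at random. By the union bound, with positive probability they are distinct and all $2^{n(k+1)}$ tuples $(x_1^{t_1},\ldots,x_n^{t_n})$ are density points of $E$. Sufficiently long cylinders of a common length around these points form level $k+1$.

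The sets $\bigcap_k\bigcup_{|s|=k}U_i^s$ are Cantor sets, and their product lies in $E$ because $E$ is closed.
\end{proof}

\begin{remark}\label{r:boxes}
It follows that a colouring $w$ is unmatched if and only if
\begin{equation}\label{eq:unmatched}
\mu^n\{x\colon C(x)=w(x)\}=0\quad\text{for all }C\in\C,\ \mu\in\Pna.
\end{equation}
If the sets $T_y$ are universally measurable, then a set $E$ as in the definition of $p(D)$ exists exactly when $D^n\cap\bigcap_yT_y$ has positive measure for some $\mu^n$, that is, when it contains a box.
\end{remark}

One construction will be used twice. Let $D$ be Borel and $w\colon D^{r+1}\to\{0,1\}^{r+1}$. For $x\in\Omega^N$ put $I(x)=\{i\colon x_i\in D\}$ and
\[V_w(x)=\{v\in\{0,1\}^{I(x)}\colon(v_{i_0},\ldots,v_{i_r})\neq w(x_{i_0},\ldots,x_{i_r})\text{ for all distinct }i_0,\ldots,i_r\in I(x)\}.\]
This set has VC dimension at most $r$. The map $x\mapsto V_w(x)$ commutes with permutations of coordinates, and it is Borel, or universally measurable, if $w$ is.

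\section{An example: graphs of polynomials}

Let $\mathscr P$ be the Souslin class of graphs of real polynomials in $\Omega=\R^2$.

\begin{lemma}\label{l:poly}
The class $\mathscr P$ has $d=1$ and $b=\infty$.
\end{lemma}

\begin{proof}
Clearly $d\geq1$. If $A_1\times A_2$ had the types $(1,1)$ and $(1,0)$, two distinct graphs would both contain $A_1$. So $d=1$.

Given a colouring $w$ of order $n$, choose $y$ and a Borel set $B\subseteq\{w=y\}$ of positive Lebesgue measure. Let $f_a$ be the polynomial of degree $<n$ with coefficient vector $a\in\R^n$. For distinct $t_1,\ldots,t_n$, the map $a\mapsto(f_a(t_i)+1-y_i)_{i\leq n}$ is an affine bijection of $\R^n$. By Fubini's theorem, for some $a$ the set
\[\{t\in\R^n\colon((t_i,f_a(t_i)+1-y_i))_{i\leq n}\in B\}\]
has positive measure, and so contains a box. The image of this box is a box inside $B$, and the graph of $f_a$ shows that it has type $y$.
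\end{proof}

A {\em Sierpi\'nski set} is an uncountable subset of $[0,1]$ which meets each Lebesgue null set in a countable set. The existence of such a set of cardinality $\aleph_\omega$ is relatively consistent with ZFC, as one sees by adding enough random reals (see \cite{BJ}). We need a form of the strong Fubini theorem. The argument is a known one, cf.\ \cite{Fr,Sh,CL}.

\begin{lemma}\label{l:fubini}
Suppose there is a Sierpi\'nski set of cardinality $\aleph_2$. Let $Q,Q'\subseteq\R^m$ be cubes, and let $F\leq G$ be bounded functions on $Q\times Q'$. If each $F(u,\cdot)$ is measurable with mean at least $a$, and each $G(\cdot,v)$ is measurable with mean at most $a'$, then $a\leq a'$.
\end{lemma}

\begin{proof}
By the hypothesis, every standard non-atomic probability space has a non-null subset of size $\aleph_1$, and is not covered by $\aleph_1$ null sets. Take a non-null $Z\subseteq Q^{\N}$ of size $\aleph_1$. For each $(u_k)\in Z$, the strong law for bounded independent variables gives
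\[\liminf_N\frac1N\sum_{k\leq N}F(u_k,v_k)\geq a\]
for almost all $(v_k)$. So a single sequence $(v_k)$ works for all of $Z$. For this sequence, almost all $(u_k)$ satisfy $\limsup_N N^{-1}\sum_{k\leq N}G(u_k,v_k)\leq a'$, and one of them lies in $Z$.
\end{proof}

\begin{theorem}\label{th:poly}
If there is a Sierpi\'nski set of cardinality $\aleph_2$, then no proper rule for $\mathscr P$ is PAC under non-atomic measures.
\end{theorem}

\begin{proof}
Suppose such a rule exists. Lift the Lebesgue measure on $[0,1]$ to the graph of a polynomial $f$. Every other graph then has error $1$. Hence there is $m$ with the following property: for each $f$, the rule returns the graph of $f$ on the positive sample $(t_i,f(t_i))_{i\leq m}$ for all $t$ in a Borel set $A_f\subseteq[0,1]^m$ of measure at least $0.9$.

Identify $\R^m$ with the polynomials in $X$ of degree $<m$. Let $W$ be the bounded set of those $z$ for which $X^m+z$ has $m$ distinct roots in $[0,1]$. The Jacobian of the map $t\mapsto\prod_i(X-t_i)-X^m$ is, up to sign, a Vandermonde determinant. So the image of Lebesgue measure on $[0,1]^m$ has a density $\rho$ vanishing off $W$. For $z\in W$, let $\phi_f(z)$ be the proportion of the $m!$ orderings of the roots of $X^m+z$ which belong to $A_f$. Put $\phi_f=0$ off $W$. Then $\int\rho\phi_f\geq0.9$.

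For $u,v\in\R^m$, the distinct polynomials $X^m+u$ and $v$ agree at the roots of $X^m+(u-v)$, and so produce the same samples there. Therefore
\[\phi_{X^m+u}(u-v)\leq1-\phi_v(u-v).\]
Choose a truncation $\rho'=\min\{\rho,M\}$ with $\int\rho'\geq0.9$, and large cubes $Q,Q'$ with $Q-W\subseteq Q'$ and volumes $|Q'|<2|Q|$. Lemma \ref{l:fubini} applies to
\[F(u,v)=\rho'(u-v)\,\phi_{X^m+u}(u-v),\qquad G(u,v)=\rho'(u-v)\,(1-\phi_v(u-v)),\]
with $a=0.8/|Q'|$ and $a'=0.1/|Q|$. It gives $|Q'|\geq8|Q|$, a contradiction.
\end{proof}

\section{Learnability by measurable rules}

An unmatched colouring supplies a measurable substitute for the traces of $\C$ on a sample. The rule below consults only this substitute, which is why no regularity of $\C$ is needed.

\begin{theorem}\label{th:bupper}
If $b<\infty$, there is a measurable rule which, for all $C\in\C$ and $\mu\in\Pna$, given $2m$ or $2m+1$ examples, has error at most $8(b+\log(1/\delta))/m$ with probability at least $1-\delta$.
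\end{theorem}

\begin{proof}
Fix an unmatched colouring $w$ of order $b+1$, a Borel linear order on $\Omega$, and an orientation as in (F4) for each set of VC dimension at most $b$ in each Hamming cube.

Given $t$ examples and a test point, arrange the $t+1$ points in increasing order to form a tuple $x$. The known labels have two completions. If exactly one lies in $V_w(x)$, predict according to it. If both do, predict according to the head of the edge joining them. If neither does, or if two points coincide, predict $0$. This predictor is measurable and symmetric in the examples.

Let $X_1,X_2,\ldots$ be independent with law $\mu$ and labelled by $C$. Denote by $h_t$ the predictor trained on the first $t$ points, by $r_t$ its error, and by $\xi_t$ the indicator of its making a mistake at $X_{t+1}$. By (\ref{eq:unmatched}), the true labelling of the first $t+1$ points almost surely lies in $V_w(x)$. At most $b$ edges leave this vertex, so at most $b$ of these points are misclassified when predicted from the others.

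We now follow the method of \cite{ACSZ}. Let $\mathscr G_t$ be the sigma-algebra generated by the unordered collection $\{X_1,\ldots,X_t\}$ and by $X_{t+1},X_{t+2},\ldots$. By exchangeability, $\E(\xi_t\mid\mathscr G_{t+1})\leq b/(t+1)$, while $\xi_s$ is $\mathscr G_{t+1}$-measurable for $s>t$. All sums below run over $m\leq t<2m$. Conditioning successively on $\mathscr G_{m+1},\ldots,\mathscr G_{2m}$ and using $\exp\xi_t\leq1+2\xi_t$, we obtain
\[\E\exp\sum\xi_t\leq(1+2b/m)^m\leq e^{2b}.\]
On the other hand, $\E(e^{-\xi_t}\mid X_1,\ldots,X_t)=1-(1-1/e)r_t\leq e^{-r_t/2}$, whence
\[\E\exp\sum(r_t/2-\xi_t)\leq1.\]
By the Cauchy--Schwarz inequality, $\E\exp\sum r_t/4\leq e^b$. So $\sum r_t\leq4(b+\log(1/\delta))$ with probability at least $1-\delta$. The majority vote of $h_m,\ldots,h_{2m-1}$ has error at most $(2/m)\sum r_t$.
\end{proof}

\begin{corollary}\label{c:agnostic}
If $b<\infty$, then $\C$ is agnostically learnable by a measurable rule.
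\end{corollary}

\begin{proof}
We use the reduction of \cite{HKLM}. Given $n$ examples, run the above rule on all labellings of the first $k=\lfloor\sqrt n\rfloor$ points. Return the first of the resulting hypotheses that makes fewest mistakes on the other examples.

Fix a concept within $\e/4$ of the optimum. For large $n$, uniformly in the law, two things happen with probability at least $1-\delta$. By Theorem \ref{th:bupper}, one of the $2^k$ hypotheses is within $\e/4$ of this concept. By Hoeffding's inequality, all their misclassification probabilities are estimated to within $\e/4$. The output is then within $\e$ of the optimum.
\end{proof}

\section{Exceptional points of a sample}

In (\ref{eq:unmatched}) the colouring is independent of the measure, but the null set depends on the concept. Finiteness of $p$ gives the opposite arrangement.

\begin{lemma}\label{l:hull}
Let $p(D)\leq r<\infty$ and $\mu\in\Pna$. There is a Borel map $w\colon D^{r+1}\to\{0,1\}^{r+1}$ such that, for $\mu^{r+1}$-almost every $x\in D^{r+1}$, no concept satisfies $C(x)=w(x)$.
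\end{lemma}

\begin{proof}
Choose Borel sets $H_y\supseteq T_y$ of least $\mu^{r+1}$-measure. A Borel subset of $E=D^{r+1}\cap\bigcap_yH_y$ of positive measure meets every $T_y$. Since $p(D)\leq r$, the set $E$ is null. Off $E$, let $w(x)$ be the first $y$ with $x\notin H_y$, and on $E$ let $w$ be constant.
\end{proof}

\begin{lemma}\label{l:key}
Let $d,r<\infty$ and $\mu\in\Pna$. For each $F\in\C$, let $D_F$ be a Borel set with $p(D_F)\leq r$. Fix $n$. Outside a set of $n$-samples of measure $O(\eta)$ as $\eta\to0$, the following holds. Whenever $F\in\Net_\eta$, $C\in\C$ and $\mu(C\sd F)\leq\eta$, at most $r+d$ sample points lie in $(C\sd F)\cap D_F$.
\end{lemma}

\begin{proof}
Put $k=r+d+1$ and $N=k+\lceil1/\eta\rceil$, where $\eta<1$. Fix $F\in\Net_\eta$, and take $w$ from Lemma \ref{l:hull} for $D=D_F$. There is a Borel set $Z\subseteq\Omega^N$ of full measure such that for $z\in Z$ and {\em every} $C\in\C$, the restriction of $C(z)$ to $I(z)$ belongs to $V_w(z)$.

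Say that a $k$-element subset of $[N]$ is {\em covered at $z$} if it lies in a set of the form $\{i\in I(z)\colon v_i\neq F(z_i)\}$, $v\in V_w(z)$, having at most $k+3$ elements. By (F1), at most $(N+1)^r\binom{k+3}k$ subsets are covered at any $z$. Let $S$ be the Borel set of those $z$ at which $[k]$ is covered. By symmetry,
\[\mu^N(S)\leq(N+1)^r\binom{k+3}k\Big/\binom Nk\leq c\,\eta^{d+1},\]
where $c$ depends only on $r$ and $d$.

Call $x\in\Omega^k$ {\em bad} if all its coordinates lie in $(C\sd F)\cap D$ for some $C\in\C$ with $\mu(C\sd F)\leq\eta$. Suppose $x$ is bad and the section $Z_x$ has full measure. Fix such a $C$, and extend $x$ by $N-k$ independent random points. The expected number of new points in $C\sd F$ is at most $2$, so with probability at least $1/2$ there are at most $3$ of them. Hence $\mu^{N-k}(S_x)\geq1/2$. By Fubini's theorem and Markov's inequality, applied to the Borel sets $Z$ and $S$, the bad tuples have outer measure at most $2c\,\eta^{d+1}$.

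It remains to sum over the $\binom nk$ subsamples and over $F\in\Net_\eta$, using (\ref{eq:net}).
\end{proof}

\begin{theorem}\label{th:pqupper}
One has $d\leq q\leq p$, and
\[R_n\leq K\sqrt{\frac{d+1}n}+\frac{2p}n.\]
Condition (\ref{eq:cons}) holds whenever $n\geq K(q+d\log(2/\e)+\log(2/\delta))/\e$.
\end{theorem}

\begin{proof}
A box having all types lies in every $T_y$. Its sides lie in $C\sd C'$, where $C$ and $C'$ realize the two constant types. Together with Lemma \ref{l:box}, this gives $d\leq q$. The inequality $q\leq p$ is clear.

Let $p<\infty$, and apply Lemma \ref{l:key} with $D_F=\Omega$ and $r=p$. Outside a set of measure $O(\eta)$,
\[\sup_{C\in\C}|\mu_x(C)-\mu(C)|\leq\max_{F\in\Net_\eta}|\mu_x(F)-\mu(F)|+\eta+\frac{p+d}n.\]
Use (F2) and let $\eta\to0$.

Now let $q<\infty$, and fix $C_0$, $\mu$ and $\eta<\e/2$. Apply Lemma \ref{l:key} with $D_F=F\sd C_0$ and $r=q$. The class $\{D_F\colon F\in\Net_\eta\}$ has VC dimension at most $d$ off a countable set, so (F3) applies to it. Both conclusions hold outside a set of measure $\delta+O(\eta)$.

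Take a sample $x$ for which they hold, and suppose that $C(x)=C_0(x)$ and $\mu(C\sd C_0)>\e$. Choose $F\in\Net_\eta$ within $\eta$ of $C$. Then $\mu(D_F)>\e/2$, so $D_F$ contains more than $n\e/4\geq q+d$ sample points. Since $C$ agrees with $C_0$ on the sample, all these points lie in $C\sd F$. This contradicts the conclusion of Lemma \ref{l:key}. Letting $\eta\to0$ gives (\ref{eq:cons}).
\end{proof}

\section{Finiteness of the three parameters as a necessary condition}

\begin{theorem}\label{th:blower}
If a measurable rule achieves $\e=\delta=1/8$ with $m$ examples under $\Pna$, then $b\leq m(m+1)$.
\end{theorem}

\begin{proof}
The expected error of the rule is at most $1/4$. Let $n>m(m+1)$. For $x\in\Omega^n$ and $y\in\{0,1\}^n$, choose distinct indices $i_0,\ldots,i_m\in[n]$ uniformly at random. Let $\ell(x,y)$ be the probability that the rule, trained on $(x_{i_j},y_{i_j})_{j=1}^m$, fails to predict $y_{i_0}$ at $x_{i_0}$. The average of $\ell(x,y)$ over $y$ is $1/2$. So we may define a colouring by letting $w(x)$ be the first $y$ with $\ell(x,y)\geq1/2$.

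Suppose $w(x)=C(x)$ throughout a box $\prod_iA_i$, for some $C\in\C$. Choose non-atomic probability measures $\mu_i$ on $A_i$, and let $\mu$ be their average. Generate $m$ examples and a test point from $\mu$ by first drawing their indices. The indices are distinct with probability at least $1-m(m+1)/(2n)>1/2$. Conditionally on this, the probability of a mistake is
\[\int\ell(x,C(x))\,d(\mu_1\otimes\cdots\otimes\mu_n)(x)\geq\frac12.\]
So the expected error exceeds $1/4$, a contradiction. Thus $w$ is unmatched.
\end{proof}

\begin{remark}
Theorems \ref{th:bupper} and \ref{th:blower} remain true, with the same proofs, if rules and colourings are both required to be Borel.
\end{remark}

\begin{lemma}\label{l:dense}
If $1\leq n\leq p(D)$ and $\eta>0$, there are non-atomic probability measures $\mu_1,\ldots,\mu_n$ on $D$ such that every $T_y$ has outer measure $>1-\eta$ for their product. The same then holds for every non-empty subfamily of the $\mu_i$.
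\end{lemma}

\begin{proof}
If $y'$ is a restriction of $y$ to some coordinates, then the cylinder over any Borel superset of $T_{y'}$ contains $T_y$. This proves the last assertion, and allows us to assume that $\mu$ and $E$ as in the definition of $p(D)$ exist for $n$ itself. By the density theorem, $E$ has relative measure $>1-\eta$ in a product of Borel sets $B_i\subseteq D$ of positive measure. Let $\mu_i$ be the normalized restriction of $\mu$ to $B_i$. Every Borel superset of $T_y$ contains almost all of $E$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:qlower}
If (\ref{eq:cons}) holds for samples of size $m\geq1$ with $\e=\delta=1/20$, then $q<20m^2$.
\end{theorem}

\begin{proof}
Put $j=10m^2$, and suppose that $p(D)\geq2j$ for $D=C_0\sd C_1$, where $C_0,C_1\in\C$. Take $\mu_1,\ldots,\mu_{2j}$ from Lemma \ref{l:dense} with $\eta=2^{-2j-1}$, and let $\nu$ be their product. Write $\mu_J$ for the average of the $\mu_i$ over $i\in J$, and $\mu=\mu_{[2j]}$. We claim that for each $J\subseteq[2j]$ of size $j$ there is $C_J\in\C$ with
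\begin{equation}\label{eq:hybrid}
\mu_J(C_J\sd C_1)\leq\tfrac1{20},\qquad\mu_{J^c}(C_J\sd C_0)\leq\tfrac1{20}.
\end{equation}

Indeed, $m$ independent uniform indices from $J$ are distinct with probability at least $1-m^2/(2j)=19/20$. So an $m$-sample from $\mu_J$ can be coupled with $x\sim\nu$ in such a way that, with this probability, it consists of coordinates $x_i$, $i\in J$. By (\ref{eq:cons}), there is a Borel set of $x$ of measure at least $9/10$ on which every concept agreeing with $C_1$ on $(x_i)_{i\in J}$ satisfies the first inequality in (\ref{eq:hybrid}). The same reasoning applies to $C_0$ and $J^c$.

The two Borel sets intersect in measure at least $4/5$. On a Borel part of the intersection of measure $>\eta$, the pattern equal to $C_1(x_i)$ for $i\in J$ and to $C_0(x_i)$ for $i\notin J$ is a constant $y$. This part meets $T_y$, which proves the claim.

Put $a_i(C)=\mu_i(C\sd C_0)$. As $\mu_i$ is concentrated on $D$, we also have $a_i(C)=1-\mu_i(C\sd C_1)$. So (\ref{eq:hybrid}) gives $\sum_i|a_i(C_J)-1_J(i)|\leq j/10$, and therefore
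\[\mu(C_J\sd C_{J'})\geq\frac1{2j}\sum_i|a_i(C_J)-a_i(C_{J'})|\geq\frac{|J\sd J'|}{2j}-\frac1{10}.\]
A greedy choice and Hoeffding's inequality give $M\geq e^{j/8}\geq3^m$ strings in $\{0,1\}^j$ at mutual Hamming distances at least $j/4$. Let each string select one element from each pair $\{2i-1,2i\}$. The resulting sets $J$ give $M$ concepts at mutual distances at least $3/20$.

We finish with the counting argument of Benedek and Itai \cite{BI}. By (\ref{eq:cons}), each of these concepts has, with probability at least $19/20$, a trace on an $m$-sample from $\mu$ which none of the others has. Hence $19M/20\leq2^m$, contradicting $M\geq3^m$.
\end{proof}

\begin{theorem}\label{th:plower}
If $p\geq8$, then $R_n\geq\frac14\min\{1,p/(16n)\}$. If $2\leq d<\infty$, then $R_n\geq K^{-1}\min\{1,\sqrt{d/n}\}$.
\end{theorem}

\begin{proof}
We first show that $R_m\geq1/4$ when $8m\leq p$. Take $\mu_1,\ldots,\mu_{8m}$ from Lemma \ref{l:dense} with $\eta=1/3$, and let $\mu$ be their average. Let $g$ be a Borel majorant of $\sup_C|\mu_x(C)-\mu(C)|$ on $\Omega^m$.

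Generate two independent $m$-samples $x,x'$ by first drawing $2m$ indices. Call a position {\em fresh} if its index has not occurred earlier. The number $s$ of other positions satisfies $\E s\leq\binom{2m}2/(8m)\leq m/4$. Condition on the indices and on the points in the non-fresh positions. With outer probability $>2/3$, some concept contains all fresh points of $x$ and no fresh point of $x'$. For such a concept $C$,
\[g(x)+g(x')\geq\mu_x(C)-\mu_{x'}(C)\geq1-s/m.\]
The inequality between the outer terms defines a Borel event, which thus has conditional probability $>2/3$. So $2\E g\geq\frac23\cdot\frac34$, as required.

Next, $nR_n\geq mR_m$ for $n\geq m$. Indeed, integrating a Borel majorant of $\sup_C|\sum_{i\leq n}(C(x_i)-\mu(C))|$ over the last $n-m$ variables gives a majorant of the same expression for $m$. Taking $m=\min\{n,\lfloor p/8\rfloor\}$ proves the first bound.

For the second, take a box $\prod_{i\leq d}A_i$ having all types. Its sides are disjoint, so some $\mu\in\Pna$ gives each of them mass $1/d$. Almost surely,
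\[\sup_C|\mu_x(C)-\mu(C)|\geq\frac12\sum_i|\mu_x(A_i)-1/d|.\]
The centred binomial variable $Y=n(\mu_x(A_i)-1/d)$ has variance $v\geq n/(2d)$ and fourth moment at most $v+3v^2$. H\"older's inequality gives $\E|Y|\geq v/\sqrt{1+3v}\geq\frac12\min\{v,\sqrt v\}$, and the bound follows.
\end{proof}

\section{Cores and shattered measures under Martin's Axiom}

We use MA through the Martin--Solovay theorem (see \cite[Theorem 4.1]{P}). For a Borel probability measure on a standard Borel space, it implies that a union of fewer than $2^{\aleph_0}$ null sets is null, and that a union of fewer than $2^{\aleph_0}$ measurable sets is measurable.

The first lemma needs no extra axioms. It is a lifting argument in the spirit of von Neumann and Stone \cite{NS}, combined with the description of $d$ through ultrafilters in \cite[Theorem 5.1]{P}.

\begin{lemma}\label{l:core}
Every core of $\C$ has VC dimension at least $d$. Each $C\in\C$ can be changed on fewer than $2^{\aleph_0}$ points so that the resulting class has VC dimension at most $d$.
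\end{lemma}

\begin{proof}
Take a box having all types, and $2^n$ concepts realizing them. Remove from each side the sets on which these concepts differ from their counterparts in a given core. Each side carries a non-atomic measure, so something remains. Any tuple of remaining points is shattered by the core.

For the second assertion, enumerate $\C=\{C_\alpha\colon\alpha<\kappa\}$, where $\kappa\leq2^{\aleph_0}$. Let $N_\alpha$ be the union of all countable members of the Boolean algebra generated by $C_\beta$, $\beta\leq\alpha$. Then $|N_\alpha|<2^{\aleph_0}$.

Fix $x\in\Omega$. For each $\alpha$ with $x\notin N_\alpha$, select whichever of $C_\alpha$ and its complement contains $x$. A finite intersection of selected sets contains $x$ and belongs to the algebra of the largest index involved, so it is uncountable. Hence some ultrafilter $\mathcal U_x$ contains all selected sets and all cocountable sets. Put $C'=\{x\colon C\in\mathcal U_x\}$. Then $C'_\alpha\sd C_\alpha\subseteq N_\alpha$.

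Suppose that concepts $C_y$ satisfy $C'_y(x_1,\ldots,x_n)=y$ for all $y\in\{0,1\}^n$. The Borel set $A_i=\{t\colon C_y(t)=y_i\text{ for all }y\}$ belongs to $\mathcal U_{x_i}$, so it is uncountable. The box $\prod_iA_i$ has all types, whence $n\leq d$.
\end{proof}

\begin{theorem}[Assuming Martin's Axiom]\label{th:shattered}
Every colouring of order $n$ is matched if and only if $\Omega^n$ carries a shattered measure.
\end{theorem}

\begin{proof}
If $\nu$ is shattered and $w$ is a colouring, some set $\{w=y\}$ contains a Borel set of positive $\nu$-measure, and hence a box of type $y$.

Suppose that no measure on $\Omega^n$ is shattered. By Lemma \ref{l:box}, the Borel sets containing no box of type $y$ form a sigma-ideal $\mathcal I_y$. List all Borel probability measures on $\Omega^n$ as $\nu_\alpha$, $\alpha<2^{\aleph_0}$. Choose $B_{\alpha,y}\in\mathcal I_y$ of largest $\nu_\alpha$-measure, and put $B_\alpha=\bigcup_yB_{\alpha,y}$. Then $\nu_\alpha(B_\alpha)=1$, for otherwise the normalized restriction of $\nu_\alpha$ to the complement would be shattered. The list includes the point masses, so the sets $B_\alpha$ cover $\Omega^n$.

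Given $x$, take the least $\alpha$ with $x\in B_\alpha$, and let $w(x)$ be the first $y$ with $x\in B_{\alpha,y}$. On $B_\beta$ only the indices $\alpha\leq\beta$ are involved. By the Martin--Solovay theorem, $w$ is $\nu_\beta$-measurable for every $\beta$, and so is a colouring. If $\nu_\beta=\mu^n$ with $\mu\in\Pna$, and $C\in\C$, then $\{x\in B_\beta\colon C(x)=w(x)\}$ is covered by the null sets $\{x\in B_{\alpha,y}\colon C(x)=y\}$, $\alpha\leq\beta$. There are fewer than $2^{\aleph_0}$ of them, so (\ref{eq:unmatched}) holds.
\end{proof}

\section{The universally separable and Souslin cases}

\begin{lemma}\label{l:sep}
One always has $d\leq b$. If $\C$ is universally separable, then $b\leq d$ and $p\leq d$.
\end{lemma}

\begin{proof}
Let a box in $\Omega^n$ have all types. By Lemma \ref{l:box}, any colouring of order $n$ is constant on a smaller box, which still has all types. So $d\leq b$.

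Let $\C$ be universally separable and $n>d$. The sets $T_y\subseteq\Omega^n$ are Borel, since they can be computed from the countable dense subclass. The class has VC dimension at most $d$ off a countable set \cite[Theorem 8.3]{P}, so $T=\bigcap_yT_y$ is null for all $\mu^n$, $\mu\in\Pna$. Thus $p\leq d$. Off $T$, let $w(x)$ be the first $y$ with $x\notin T_y$, and on $T$ let $w$ be constant. This colouring satisfies (\ref{eq:unmatched}), so $b\leq d$.
\end{proof}

\begin{example}\label{ex:three}
The following classes are Souslin.
\begin{enumerate}
\item In $[0,1]\times\N$, take the finite sets contained in a single fibre $\{t\}\times\N$. The VC dimension is infinite off every countable set. But $T_{(1,1)}$ is null for every non-atomic $\mu$, so $p=1$.
\item The class of all finite sets has $q=0$ and $p=\infty$.
\item The class of all finite and all cofinite sets, considered in \cite{P}, has $q=\infty$. It has $b=1$, because a constant colouring whose value contains both a $0$ and a $1$ is unmatched.
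\end{enumerate}
\end{example}

\begin{theorem}\label{th:nocore}
There is a Souslin class with $q\leq3$ which has no core of finite VC dimension if a Sierpi\'nski set of cardinality $\aleph_\omega$ exists.
\end{theorem}

\begin{proof}
Let $\mathcal J_k$ be the family of non-empty subsets of $[k]$, and let $\Omega$ be the disjoint union of the spaces $[0,1]^{\mathcal J_k}\times[k]$, $k\geq1$. The concepts are the sets $L\times J$, where $J\in\mathcal J_k$ and $L$ is a unit segment in the cube $[0,1]^{\mathcal J_k}$ parallel to the $J$-th axis.

Distinct concepts have segments meeting in at most one point. So a concept other than $C_0$ and $C_1$ meets $D=C_0\sd C_1$ in at most two fibres $\{z\}\times[k]$. Any box in $D^4$ contains a tuple whose coordinates lie in distinct fibres. On this tuple, only $C_0$ and $C_1$ can realize a pattern with at least three ones. There are five such patterns, so the tuple is not shattered. By Remark \ref{r:boxes}, $q\leq3$.

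Let $\mathscr H$ be a core, and choose a counterpart $H(C)\in\mathscr H$ for each concept $C$. Fix $k$ and list $\mathcal J_k$ as $J_1,\ldots,J_N$. For a point $z$ of the cube, let $L_i(z)$ be the segment through $z$ in direction $J_i$. Let $E_i$ be the set of those $z$ for which $H(L_i(z)\times J_i)$ and $L_i(z)\times J_i$ differ on the fibre of $z$. Then $E_i$ is null on each segment in direction $J_i$.

We find a point outside all the $E_i$ by Kuratowski's argument \cite{Ku}. Choose subsets $S_i$ of the Sierpi\'nski set with $|S_i|=\aleph_i$, and select $z_N,\ldots,z_1$ in this order. Once $z_{i+1},\ldots,z_N$ are fixed, there are at most $\aleph_{i-1}$ segments in direction $J_i$ with these later coordinates and with earlier coordinates in $S_1\times\cdots\times S_{i-1}$. On each of them, only countably many values in $S_i$ give a point of $E_i$. Choose $z_i\in S_i$ different from all these values.

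The resulting point $z$ lies in no $E_i$. So $\mathscr H$ cuts every non-empty subset out of $\{z\}\times[k]$, and $\VC(\mathscr H)\geq k-1$. This holds for all $k$.
\end{proof}

\section{Proofs of the three theorems from the Introduction}

\subsection{Proof of Theorem \ref{th:main}}

\noindent(1): Theorem \ref{th:bupper}, Corollary \ref{c:agnostic} and Theorem \ref{th:blower}.

\noindent(2): Theorems \ref{th:pqupper} and \ref{th:qlower}.

\noindent(3): Theorems \ref{th:pqupper} and \ref{th:plower}. If $d\geq2$ and $p<8$, the term $p/n$ is absorbed by $\sqrt{d/n}$. If $d=\infty$, then $p=\infty$ and $R_n\geq1/4$.

\noindent(4): Theorem \ref{th:pqupper} and Lemma \ref{l:sep}. \qed

\subsection{Proof of Theorem \ref{th:ma}}

\noindent(1): Under MA, sets of cardinality $<2^{\aleph_0}$ are null for all non-atomic measures, so the class constructed in Lemma \ref{l:core} is a core. The statement on learnability now follows from \cite[Theorem 1.1]{P}.

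\noindent(2): Theorem \ref{th:shattered}. \qed

\subsection{Proof of Theorem \ref{th:souslin}}

We use Theorem \ref{th:main} throughout.

\noindent(1)$\Rightarrow$(2): every box contains a tuple avoiding a given countable set, so $p<\infty$ by Remark \ref{r:boxes}.

\noindent(2)$\Rightarrow$(3): $q\leq p$.

\noindent(3)$\Rightarrow$(4): a Souslin class has a measurable consistent proper rule.

\noindent(4)$\Rightarrow$(5): $d\leq b$.

The four converses fail by the three parts of Example \ref{ex:three} and by Lemma \ref{l:poly}, respectively. The consistency statement follows from Theorems \ref{th:poly} and \ref{th:nocore}. \qed

\section{Conclusion and open problems}

Under non-atomic measures, measurable learnability, consistent learnability and uniform convergence are three different properties, and each has a criterion valid in ZFC for all classes of Borel sets. The VC dimension modulo countable sets still determines the leading term in the rate of uniform convergence. For the proper rules of \cite{P}, which need not be jointly measurable, we have not given a criterion in ZFC. Theorem \ref{th:poly} shows that $d<\infty$ is not one, even for Souslin classes.

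The rule of Theorem \ref{th:bupper} is improper. Does every Souslin class with $b<\infty$ admit a PAC rule which is both measurable and proper?

At fixed accuracy and confidence, our upper bounds on sample complexity are linear in $b$ and $q$, while the lower bounds are of order $\sqrt b$ and $\sqrt q$. It would be useful to have parameters giving the exact order, as $d$ and $p$ do for $R_n$.

Finally, we do not know whether Theorem \ref{th:shattered} holds in ZFC for Souslin classes, or whether a class learnable by a universally measurable rule is always learnable by a Borel one.

\end{document}
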